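\documentclass[onecolumn,aps,eqsecnum]{revtex4-2}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Covariance formula for the one-dimensional Riesz gas with weakly and strongly long-range repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A universal formula for the covariance of single-particle observables in a one-dimensional Riesz gas ($N$ particles with repulsion $\propto|x|^{-s}$) has been derived heuristically for $|s|<1$ and conjectured for $-2<s<-1$. We prove it, together with a central limit theorem, for all $-2<s<1$. We assume a smooth confining potential of at least quadratic growth, with a regular equilibrium density on a single interval. The gas may touch hard walls if $s>-1$. The proof covers the thermodynamic limit at every temperature, as well as a wide range of $N$-dependent temperatures. For $s<-1$ the formula fails in a box: in the thermodynamic limit the rescaled variance of the center of mass tends to zero for even $N$ and to infinity for odd $N$.
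\end{abstract}
\maketitle

\section{Introduction}

A Riesz gas on the line \cite{Lew22,Ser24} consists of $N$ classical particles with the pair repulsion
\begin{equation}
u(x)=\begin{cases}s^{-1}|x|^{-s}&\text{for}\;\;s\neq0,\\-\ln|x|&\text{for}\;\;s=0.\end{cases}
\end{equation}
We consider the long-range exponents $-2<s<1$. The Coulomb gas, $s=-1$, separates the weakly long-range regime $s>-1$ from the strongly long-range regime $s<-1$. The particles move in a closed interval $\Lambda$, possibly unbounded, with the Gibbs measure
\begin{equation}
P(x_1,\ldots,x_N)=Z^{-1}e^{-\theta H},\qquad H=\frac1N\sum_{i<j}u(x_i-x_j)+\sum_iV(x_i).
\end{equation}
Thermal averages are denoted by $\langle\cdots\rangle$.

The confining potential $V$ is independent of $N$, and lengths are scaled so that the gas fills $I=[-1,1]$ for large $N$. For a gas of physical length $L$, interaction strength $J$, and inverse temperature $\beta$, in the conventions of Ref.~\cite{Bee23}, the remaining parameter is
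\begin{equation}
\theta=N\beta J(|s|+\delta_{0,s})(2/L)^s.
\end{equation}
The thermodynamic limit (fixed $\beta$, $J$, and $L/N$) corresponds to $\theta\propto N^{1-s}$. The high-density limit (fixed $\beta$, $J$, and $L$) corresponds to $\theta\propto N$.

The connected pair correlation function $R(x,y)$ gives the covariance of two single-particle observables $F=\sum_if(x_i)$ and $G=\sum_ig(x_i)$,
\begin{equation}
{\rm CoVar}(F,G)=\iint R(x,y)f(x)g(y)\,dx\,dy.
\end{equation}
Following the work of Flack, Majumdar, and Schehr on the Coulomb gas \cite{Fla23}, Beenakker \cite{Bee23} calculated its large-$N$ limit for $|s|<1$. The answer depends on the confinement only through the support of the density, and he conjectured that it extends to $-2<s<-1$. Le Doussal and Schehr \cite{LeD24} calculated the cumulants of monomials in power law traps. Forrester \cite{For26} expressed the covariance for $|s|<1$ as a Gegenbauer series, and stated the conjecture for all power sums. These calculations rest on linear response or saddle point hypotheses.

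Rigorous results are more limited. For $s=0$ the central limit theorem is known for $\theta\propto N$ \cite{Joh98,Bor13}, and for analytic $V$ also when $\theta$ grows like a smaller power of $N$ \cite{Dwo26}. For $0<s<1$, Boursier \cite{Bou21} proved it on the circle, where there are no edges and no confinement. For a confined gas, Peilen and Serfaty \cite{Pei25} obtained it for small positive $s$ and mesoscopic observables in the bulk, under a hypothesis that excludes phase transitions. The mean-field regime of fixed $\theta$ is studied in Ref.~\cite{Del26}.

Here we prove the covariance formula and the central limit theorem for all $-2<s<1$, for a regular confinement to a single interval (Theorem \ref{thm_main}). This settles the conjecture for such a confinement. For $s<-1$ we need soft edges, smooth observables, and $1\ll\theta\ll N^{1-2s}$, a range that contains both limits mentioned above. For $s\geq-1$ the observables need only one derivative, and any $\theta\gg\ln N$ is allowed, or any $\theta\gg1$ if $V$ is uniformly convex outside $I$. Hard edges are included for $s>-1$. We also show that for $s<-1$ the formula fails for a gas in a box (Theorem \ref{thm_box}).

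Our starting point is the integration by parts used in random-matrix theory \cite{Joh98,Bek18,Lam19}, which produces an approximately Gaussian variable. The difficulty is to show that this variable is close to $F$. For $s\geq-1$ we do so with the Brascamp--Lieb inequality \cite{Bra76}, applied to periodic Riesz gases in Refs.~\cite{Bou21,Pei26}. We show that it becomes an equality for large $N$, so that no control of the gas on short scales is needed. The idea that the repulsion compensates for a nonconvex $V$ appears for the log-gas in Ref.~\cite{BEY12}, and the walls are handled by a change of metric in the spirit of Ref.~\cite{Kol15}. For $s<-1$ the repulsion is concave. There we expand around the thermal equilibrium density, as in Ref.~\cite{Arm21}, and use a commutator estimate \cite{Ros26}.

\section{Pair correlation function}

We call an end point $e=\pm1$ of $I$ \textit{fixed} if it is also an end point of $\Lambda$, and \textit{free} otherwise. Fixed end points are admitted only for $s>-1$. The distance from $x$ to the nearest end point of $I$ is $d=d(x)$. The letters $c,C$ denote positive constants independent of $N$ and $\theta$.

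The confinement is called \textit{regular} if $V\in C^\infty(\mathbb R)$, if $V\geq cx^2-C$ on $\Lambda$, and if there is a probability density $\rho$ on $I$ with two properties. Firstly,
\begin{equation}
\rho(x)=h(x)\prod_{e=\pm1}(1-ex)^{\kappa_e},\qquad
\kappa_e=\begin{cases}(s+1)/2&\text{for free}\;e,\\(s-1)/2&\text{for fixed}\;e,\end{cases}
\end{equation}
with $h$ smooth and strictly positive on $I$. Secondly, for some constant $c_V$, the effective potential
\begin{equation}
\zeta=V+u*\rho-c_V
\end{equation}
vanishes on $I$ and is positive on $\Lambda\setminus I$. This is the analogue of the one-cut regular condition of random-matrix theory. Examples are the harmonic trap for $-2<s<1$ \cite{Aga19}, and the box ($\Lambda=I$, $V=0$) for $|s|<1$ \cite{Bee23,For26}. We write $d\rho=\rho\,dx$.

The Fourier transform of $u$ is $c_s|k|^{s-1}$ for $k\neq0$, where $c_s=(2/s)\Gamma(1-s)\sin(\pi s/2)>0$ and $c_0=\pi$. Let $w=(1-x^2)^{(s+1)/2}$ on $I$ and $w=0$ elsewhere. Let $p_n\propto C_n^{(1+s/2)}$ be the orthonormal Gegenbauer polynomials for this weight. Then
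\begin{equation}
-\frac{d^2}{dx^2}\,u*(wp_n)=\lambda_np_n\;\;\text{on}\;(-1,1),\qquad\lambda_n=c_s\frac{\Gamma(n+s+2)}{n!}.\label{eigen}
\end{equation}
For $s<-1$ this is the case $\nu=s+2$ of the classical identity \cite{Pol31,For26}
\begin{equation}
\int_{-1}^1\frac{(1-y^2)^{(\nu-1)/2}}{|x-y|^\nu}C_n^{(\nu/2)}(y)\,dy=\frac{\pi\Gamma(n+\nu)\,C_n^{(\nu/2)}(x)}{n!\,\Gamma(\nu)\cos(\pi\nu/2)},\qquad0<\nu<1,\;\;|x|<1.
\end{equation}
The other values of $s$ follow by analytic continuation. Indeed, after replacing $u$ by $u-1/s$ and $p_n$ by $C_n^{(1+s/2)}$, and integrating against a test function, both sides of Eq.~\eqref{eigen} are analytic for $-2<{\rm Re}\,s<1$.

We define
\begin{equation}
\Sigma(f,g)=\sum_{n=0}^\infty\frac{f_ng_n}{\lambda_n},\qquad f_n=\int_If'p_nw\,dx.\label{Sigma}
\end{equation}
To a smooth $f$ we associate the displacement field
\begin{equation}
\xi=\frac w\rho\sum_{n=0}^\infty\frac{f_n}{\lambda_n}p_n.\label{xi}
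\end{equation}
The $f_n$ decay faster than any power of $n$, while each derivative of $p_n$ grows at most polynomially. Hence $\xi$ is smooth on $I$, and it vanishes at fixed end points. We extend it to a function in $C_c^\infty(\mathbb R)$ that vanishes on the boundary of $\Lambda$. By Eq.~\eqref{eigen}, with a suitable additive constant,
\begin{equation}
U\equiv-[u*(\xi\rho)]'+\text{constant}=f\;\;\text{on}\;I,\qquad\int f'\xi\,d\rho=\Sigma(f,f).\label{Udef}
\end{equation}

Thus $-(\xi\rho)'$ is the density variation of zero mass that produces the potential $f$ on $I$. For $|s|<1$ this is the integral equation solved in Refs.~\cite{Bee23,For26}, so $\Sigma$ is the covariance predicted there. For polynomials the sum \eqref{Sigma} is finite and analytic in $s$, so for $s<-1$ it is the conjectured continuation.

\begin{theorem}\label{thm_main}
Let the confinement be regular, let $N\to\infty$ and $\theta\to\infty$, and let $|f'|,|g'|\leq C(1+|x|)$. Assume one of the following.

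(a) $-1\leq s<1$ and $f,g\in C^1(\mathbb R)$. Moreover, either $\theta/\ln N\to\infty$, or $V''\geq c$ on $\Lambda\setminus I$ (an empty condition if $\Lambda=I$).

(b) $-2<s<-1$, $f,g\in C^\infty(\mathbb R)$, and $\theta/N^{1-2s}\to0$.

Then
\begin{equation}
\frac\theta N\,{\rm CoVar}(F,G)\to\Sigma(f,g),
\end{equation}
and $\sqrt{\theta/N}\,(F-\langle F\rangle)$ converges in distribution to a centered Gaussian of variance $\Sigma(f,f)$. If $\theta/\ln N\to\infty$, the bound on $f',g'$ may be replaced by polynomial growth of $f,g$.
\end{theorem}

In terms of the pair correlation function, tested against $f(x)g(y)$, the theorem reads
\begin{equation}
\frac\theta NR(x,y)\to\frac{\partial^2}{\partial x\,\partial y}\sum_{n=0}^\infty\frac{w(x)p_n(x)\,w(y)p_n(y)}{\lambda_n}.
\end{equation}
The condition $\theta\to\infty$ cannot be dropped, see App.~\ref{app_energy}.

\section{Covariance of single-particle observables}

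We now prove Theorem \ref{thm_main}. By polarization we may take $g=f$, and we abbreviate $\Sigma=\Sigma(f,f)$. Four lemmas are proved in the appendices.

After adding a constant to $V$ we may assume that, on $\Lambda$, $V\geq0$ and
\begin{equation}
W(x,y)\equiv u(x-y)+V(x)+V(y)\geq c\,(1+x^2+y^2+|x-y|^{-s}).
\end{equation}
The energy of a probability measure $m$ on $\Lambda$ is ${\cal E}(m)=\frac12\iint W\,dm\,dm$. When it is finite,
\begin{equation}
{\cal E}(m)={\cal E}(\rho)+\tfrac12\|m-\rho\|^2+\int\zeta\,dm,\label{split}
\end{equation}
with the standard energy norm on signed measures of zero mass \cite{Ser24,Ros26},
\begin{equation}
\|\nu\|^2=\iint u(x-y)\,d\nu(x)\,d\nu(y)=\frac{c_s}{2\pi}\int|k|^{s-1}|\hat\nu(k)|^2\,dk.\label{norm}
\end{equation}
In particular, $\rho$ is the unique minimizer of ${\cal E}$. Let $\rho_N=N^{-1}\sum_i\delta_{x_i}$, and let ${\rm dist}(\rho_N,\rho)$ be the supremum distance between the two distribution functions.

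\begin{lemma}\label{lem_lln}
Let the confinement be regular, $-2<s<1$, and $N,\theta\to\infty$.

(i) Each moment of $H/N$ stays bounded. If $\Psi(x,y)$ is continuous for $x\neq y$ and $|\Psi|\leq CW$, then $N^{-2}\sum_{i\neq j}\Psi(x_i,x_j)\to\iint\Psi\,d\rho\,d\rho$ in $L^1(P)$.

(ii) Fix $\delta>0$. For large $N$, the probability that ${\rm dist}(\rho_N,\rho)\geq\delta$ is at most $e^{-cN\theta}$. The probability that some particle is at distance $\geq\delta$ from $I$ is at most $CNe^{-c\theta}$.
\end{lemma}

The lemma reduces the last sentence of the theorem to the rest. If $f$ has polynomial growth, we cut it off outside a neighborhood of $I$. This changes $F$ by at most a power of $H$, on an event of probability at most $CNe^{-c\theta}$. For $\theta/\ln N\to\infty$ the change is $o(\sqrt{N/\theta})$ in $L^2(P)$.

\subsection{Integration by parts}

Let $f$ be smooth, with displacement field \eqref{xi}, and define
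\begin{equation}
D=\sum_i\xi(x_i)\frac\partial{\partial x_i},\qquad S=\theta\,DH-\sum_i\xi'(x_i).
\end{equation}
The flow generated by $D$ preserves $\Lambda^N$ and keeps distinct particles distinct. We change variables along this flow and differentiate, to find
\begin{equation}
\langle SO\rangle=\langle DO\rangle\qquad\text{for}\;\;O=1,\;F,\;S,\;e^{itS}.\label{ibp}
\end{equation}
The differentiation is justified by dominated convergence, since $|DH|$, $|D^2H|$, and $|F|$ are all bounded by $CH$.

\begin{lemma}\label{lem_second}
Under the assumptions of Lemma \ref{lem_lln}, $D^2H/N\to\Sigma$ in $L^1(P)$.
\end{lemma}

We introduce the centered variables
\begin{equation}
\tilde S=S/\sqrt{N\theta},\qquad\tilde F=\sqrt{\theta/N}\,(F-\langle F\rangle).
\end{equation}
Because $DS=\theta D^2H+{\cal O}(N)$, we have $DS/N\theta\to\Sigma$ in $L^1(P)$. Moreover $\langle DF\rangle/N\to\int f'\xi\,d\rho=\Sigma$. Eq.~\eqref{ibp} therefore gives
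\begin{equation}
\langle\tilde S^2\rangle\to\Sigma,\qquad\langle\tilde S\tilde F\rangle\to\Sigma,\qquad\frac d{dt}\langle e^{it\tilde S}\rangle=-t\,\bigl[\Sigma\,\langle e^{it\tilde S}\rangle+o(1)\bigr],\label{stein}
\end{equation}
with an error uniform in $t$. Integration of the last equation shows that $\tilde S$ tends to a Gaussian of variance $\Sigma$. For smooth $f$ it thus remains to prove that
\begin{equation}
\langle(\tilde F-\tilde S)^2\rangle\to0.\label{goal}
\end{equation}
By Eq.~\eqref{stein}, this is equivalent to $\limsup\langle\tilde F^2\rangle\leq\Sigma$.

\subsection{Weakly long-range repulsion and Coulomb gas}

Assume case (a). The Brascamp--Lieb inequality \cite{Bra76,Kol15} applies to a probability density $\propto e^{-\Phi}$ on an open convex set, with $\Phi$ smooth and $\nabla^2\Phi$ positive definite. It states that
\begin{equation}
{\rm Var}\,F\leq\Bigl\langle\sup_{p\in\mathbb R^N}\bigl[2p\cdot\nabla F-p\cdot(\nabla^2\Phi)p\bigr]\Bigr\rangle.\label{BL}
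\end{equation}
The Hessian of $H$ does not feel a hard wall, so we first change coordinates. With $e$ running over the $n_{\rm f}\leq2$ fixed end points, let
\begin{equation}
\phi_e(x)=1-ex,\qquad a=\frac{s+1}4,\qquad\tau=\prod_e\phi_e^{\,a},\qquad b=\tau'/\tau.
\end{equation}
We order the particles and use the coordinates $\tilde x_i=\int_0^{x_i}dx/\tau(x)$. Then $\Phi=\theta H-\sum_i\ln\tau(x_i)$. The second derivative of $-\ln\tau$ with respect to $\tilde x$ equals $-\tau\tau''$. It is nonnegative, because $an_{\rm f}\leq1$ makes $\tau$ concave.

Writing $v(x_i)=\tau(x_i)p_i$, we obtain $p\cdot\nabla F=N\int f'v\,d\rho_N$ and $p\cdot(\nabla^2\Phi)p\geq N\theta\,Q_{\rho_N}(v)$, where
\begin{align}
Q_m(v)&=\int(V''+bV')v^2\,dm+\frac12\iint_{x\neq y}\frac{q(x,y)}{|x-y|^{s+2}}\,dm(x)\,dm(y),\label{Qdef}\\
q(x,y)&=(s+1)[v(x)-v(y)]^2-(x-y)[b(x)v(x)^2-b(y)v(y)^2]\nonumber\\
&=(s+1-an_{\rm f})[v(x)-v(y)]^2+a\sum_e\phi_e(x)\phi_e(y)\left[\frac{v(x)}{\phi_e(x)}-\frac{v(y)}{\phi_e(y)}\right]^2.\label{picone}
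\end{align}
The last line follows from $(x-y)\phi_e'=\phi_e(x)-\phi_e(y)$, by the algebra familiar from ground state representations \cite{Fra08}. It shows that $q\geq0$.

If $V''\geq c$ on $\Lambda\setminus I$, let $\Lambda'$ be the interior of $\Lambda$. Otherwise let $\Lambda'$ be the part of this interior at distance less than $\delta_0$ from $I$, for a small $\delta_0$ chosen in App.~\ref{app_hessian}. Let ${\cal N}_\delta$ be the set of configurations $x_1<\cdots<x_N$ in $\Lambda'$ with ${\rm dist}(\rho_N,\rho)<\delta$. Apart from the ordering, these conditions restrict each $x_i$ to an interval. Hence ${\cal N}_\delta$ is convex in the new coordinates.

\begin{lemma}\label{lem_hessian}
Let $-1\leq s<1$. There is a $c>0$ with the following property. For each $f\in C_c^\infty(\mathbb R)$ and $t>0$ there is a $\delta>0$ such that, for all $N$, all configurations in ${\cal N}_\delta$, and all $v$,
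\begin{equation}
Q_{\rho_N}(v)\geq c\int v^2\,d\rho_N,\qquad2\int f'v\,d\rho_N-Q_{\rho_N}(v)\leq\Sigma(f,f)+t.\label{hessian}
\end{equation}
\end{lemma}

Since $|F|\leq CH$, Lemma \ref{lem_lln} and the Cauchy--Schwarz inequality give
\begin{equation}
{\rm Var}\,F\leq{\rm Var}(F\,|\,{\cal N}_\delta)+CN^2[1-P({\cal N}_\delta)]^{1/2}={\rm Var}(F\,|\,{\cal N}_\delta)+o(N/\theta),
\end{equation}
under either alternative of case (a). We apply Eq.~\eqref{BL} to the conditional variance. The second inequality in Eq.~\eqref{hessian} gives $\limsup\langle\tilde F^2\rangle\leq\Sigma+t$ for every $t>0$. This proves the theorem for $f\in C_c^\infty$.

For $f\in C^1$ with $|f'|\leq C(1+|x|)$, the first inequality in Eq.~\eqref{hessian} and Lemma \ref{lem_lln} give
\begin{equation}
\limsup\langle\tilde F^2\rangle\leq C\int f'^2\,d\rho,
\end{equation}
with $C$ independent of $f$. The same bound holds for $\Sigma(f,f)$, because $\lambda_n\geq\lambda_0$ and $w\leq C\rho$. We apply both bounds to $f-\bar f$, where $\bar f\in C_c^\infty$ and $\bar f'$ approximates $f'$ uniformly on $I$. The variance and the limit law then carry over from $\bar f$ to $f$. This completes case (a).

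\subsection{Strongly long-range repulsion}

Assume case (b), and write $\alpha=-s\in(1,2)$ and $\gamma=(\alpha-1)/2\in(0,\frac12)$. Since $u(0)=0$, we have exactly $H=N{\cal E}(\rho_N)$. Point charges have finite energy, $\|\delta_x-\delta_y\|^2=2|x-y|^\alpha/\alpha$. Eq.~\eqref{norm} and the inequalities of Cauchy--Schwarz and H\"older give
\begin{equation}
\Bigl|\int\psi\,d\nu\Bigr|\leq C\,\|\psi'\|_{L^2}^{1-\gamma}\,\|\psi''\|_{L^2}^\gamma\,\|\nu\|,\qquad\psi\in C_c^2(\mathbb R).\label{dual}
\end{equation}
We define
\begin{equation}
K(\nu,\nu')=\iint[\xi(x)-\xi(y)]\,u'(x-y)\,d\nu(x)\,d\nu'(y),\qquad r=\xi\zeta'+U-f.
\end{equation}
The function $r$ vanishes on $I$.

\begin{lemma}\label{lem_strong}
Let $-2<s<-1$.

(i) $|K(\nu,\nu')|\leq C\|\nu\|\,\|\nu'\|$ for signed measures of zero mass and finite second moment.

(ii) On $\Lambda\setminus I$ one has $\zeta\geq c\min(d^{2+\gamma},d^2)$ and $|r|\leq C\zeta$. Moreover $r\in C^2$, and $|r^{(j)}|\leq Cd^{2+\gamma-j}$ near the end points, for $j=0,1,2$.
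\end{lemma}

\textit{Step 1: thermal density.} Let $\rho_\theta$ minimize the free energy ${\cal F}(m)={\cal E}(m)+\theta^{-1}\int m\ln m\,dx$ over probability densities on $\Lambda$. A minimizer exists, because ${\cal F}$ is lower semicontinuous with tight sublevel sets. Since ${\cal E}$ is quadratic and the entropy is convex, $\rho_\theta$ also minimizes the functional in which ${\cal E}$ is linearized at $\rho_\theta$. Therefore
\begin{equation}
\rho_\theta\propto\exp\bigl(-\theta[\zeta+u*(\rho_\theta-\rho)]\bigr).\label{thermal}
\end{equation}
We combine ${\cal F}(\rho_\theta)\leq{\cal F}(\rho)$ with Eq.~\eqref{split} and with $\int m\ln m\,dx\geq-\int\zeta\,dm-\ln\int_\Lambda e^{-\zeta}dx$. For $\theta\geq2$ this gives
\begin{equation}
\|\rho_\theta-\rho\|^2+\int\zeta\,d\rho_\theta\leq C/\theta,\qquad{\cal F}(\rho_\theta)\geq{\cal E}(\rho)-C/\theta.\label{close}
\end{equation}

Let $\Delta=\rho_N-\rho_\theta$, and let $P_0$ be the distribution of $N$ independent particles with density $\rho_\theta$. Expansion of ${\cal E}$ around $\rho_\theta$ shows that
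\begin{equation}
P=Y^{-1}e^{-N\theta\|\Delta\|^2/2}P_0,\qquad Y=Ze^{N\theta{\cal F}(\rho_\theta)}\leq1.\label{tilt}
\end{equation}
We set $\varepsilon=(1-\ln Y)/\theta$. Since $P(N\|\Delta\|^2>t)\leq Y^{-1}e^{-\theta t/2}$, we have
\begin{equation}
\langle(N\|\Delta\|^2)^2\rangle^{1/2}\leq C\varepsilon.\label{Deltabound}
\end{equation}

\textit{Step 2: size of $\varepsilon$.} We claim that
\begin{equation}
\varepsilon\to0,\qquad\varepsilon\sqrt{\theta/N}\to0.\label{eps}
\end{equation}
By Eq.~\eqref{close}, $\rho_\theta\to\rho$ weakly with bounded second moments. We can therefore choose independent, identically distributed pairs $(x_i,y_i)$, with marginals $\rho_\theta$ and $\rho$, such that the mean of $|x_i-y_i|^\alpha$ tends to zero. By independence, $\sqrt N\Delta$ then differs from $N^{-1/2}\sum_i(\delta_{y_i}-\rho)$ by a term whose mean squared norm tends to zero.

The latter sum consists of bounded, centered, independent and identically distributed vectors in the separable Hilbert space with norm \eqref{norm}. Such a sum converges in distribution to a centered Gaussian vector, which gives positive probability to every ball around the origin \cite{Led91}. Hence, for each $t>0$ and large $N$,
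\begin{equation}
Y\geq e^{-\theta t/2}P_0(N\|\Delta\|^2<t)\geq c(t)\,e^{-\theta t/2}.
\end{equation}
This proves $\varepsilon\to0$.

For the second claim, divide $I$ into $N$ intervals of $\rho$-mass $1/N$. Their lengths are at most $C/N$, because $\rho\geq c$ for $s<-1$. Take the trial density $(N^N/N!)\prod_i\rho(x_i)$, restricted to configurations with one particle in each interval. The mean of its logarithm is at most $CN$. Under this density $N(\rho_N-\rho)$ is a sum of $N$ independent centered vectors of squared norm at most $CN^{-\alpha}$. By Eq.~\eqref{split}, the mean of $H$ is at most $N{\cal E}(\rho)+CN^{-\alpha}$. Jensen's inequality gives
\begin{equation}
\ln Z\geq-N\theta{\cal E}(\rho)-C\theta N^{-\alpha}-CN.
\end{equation}
With Eqs.~\eqref{close} and \eqref{tilt} we find $\varepsilon\leq C(N/\theta+N^{-\alpha})$. Distinguishing which of the two terms is larger, we obtain
\begin{equation}
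\varepsilon^2\theta/N\leq C\varepsilon+C\theta/N^{1+2\alpha}\to0.
\end{equation}

\textit{Step 3: particles outside the support.} We show that
\begin{equation}
\Bigl\langle\Bigl(N\int r\,d\Delta\Bigr)^2\Bigr\rangle^{1/2}\leq C\bigl(\varepsilon+\sqrt{\varepsilon N/\theta}\bigr).\label{rbound}
\end{equation}
Let $\ell=C_1\theta^{-1/3}$, with a large constant $C_1$. A smooth cutoff on the scale $\ell$ splits $r=r_1+r_2$, with $r_1$ supported in $d\leq2\ell$, $r_2$ supported in $d\geq\ell$, and $|r_2|\leq|r|$. Lemma \ref{lem_strong} and Eq.~\eqref{dual} give $|\int r_1\,d\Delta|\leq C\ell^{3/2}\|\Delta\|$. By Eq.~\eqref{Deltabound}, the bound \eqref{rbound} holds for $r_1$.

Next take $x\in\Lambda\setminus I$ with $d\geq\ell$, and $y\in I$ within $\ell$ of the end point nearest to $x$. Since $2+\gamma=(3+\alpha)/2$, we have $\zeta(x)\geq c\ell^{3/2}d^{\alpha/2}$. The values of $u*(\rho_\theta-\rho)$ at $x$ and $y$ differ by at most
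\begin{equation}
\|\rho_\theta-\rho\|\,\|\delta_x-\delta_y\|\leq C\theta^{-1/2}d^{\alpha/2}\leq\tfrac14\zeta(x),
\end{equation}
if $C_1$ is large enough. Eq.~\eqref{thermal} then gives $\rho_\theta(x)\leq\rho_\theta(y)e^{-3\theta\zeta(x)/4}$. Averaging over $y$, we get $\rho_\theta(x)\leq\ell^{-1}e^{-3\theta\zeta(x)/4}$. Consequently
\begin{equation}
\int_{x\notin I,\;d\geq\ell}e^{\theta\zeta/2}\,d\rho_\theta\leq\frac1\ell\int_{\Lambda\setminus I}e^{-\theta\zeta/4}\,dx\leq C\theta^{1/3-1/(2+\gamma)}\to0.
\end{equation}
Since $|r_2|\leq C\zeta$, it follows that $\int e^{c\theta|r_2|}d\rho_\theta\leq2$ for large $\theta$. Bernstein's inequality for independent variables, together with $P\leq Y^{-1}P_0$, now yields
\begin{equation}
P\Bigl(\theta N\Bigl|\int r_2\,d\Delta\Bigr|>C(\sqrt{Nt}+t)\Bigr)\leq2Y^{-1}e^{-t}\leq2e^{\theta\varepsilon-t},\qquad t>0.
\end{equation}
Integration of this tail, using $\theta\varepsilon\geq1$, gives the bound \eqref{rbound} for $r_2$.

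\textit{Step 4: comparison of $F$ and $S$.} We have $DH=N\int\xi V'\,d\rho_N+\frac N2K(\rho_N,\rho_N)$, and $\xi(x)V'(x)+K(\delta_x,\rho)=f(x)+r(x)+\text{constant}$. Hence
\begin{equation}
\frac S\theta-F=\text{constant}+N\int r\,d\Delta+\frac N2K(\Delta,\Delta)+NK(\Delta,\rho_\theta-\rho)-\frac N\theta\int\xi'\,d\Delta.
\end{equation}
By Lemma \ref{lem_strong} and Eqs.~\eqref{dual} and \eqref{close}, the last three terms are bounded by $CN\|\Delta\|^2+CN\theta^{-1/2}\|\Delta\|$. Since $\tilde S-\tilde F$ is centered, Eqs.~\eqref{Deltabound} and \eqref{rbound} give
\begin{equation}
\langle(\tilde F-\tilde S)^2\rangle^{1/2}\leq C\bigl(\sqrt\varepsilon+\varepsilon\sqrt{\theta/N}\bigr).
\end{equation}
This vanishes by Eq.~\eqref{eps}, which proves Eq.~\eqref{goal} and completes case (b).

\section{Variance of the center of mass}

For the center of mass $M=N^{-1}\sum_ix_i$ only the term $n=0$ contributes to Eq.~\eqref{Sigma}. Under the assumptions of Theorem \ref{thm_main},
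\begin{equation}
N\theta\,{\rm Var}\,M\to\frac1{\lambda_0}\int_Iw\,dx=\frac{\sqrt\pi}{2\,\Gamma(\frac12-\frac s2)\,\Gamma(2+\frac s2)},\qquad-2<s<1.\label{VarM}
\end{equation}
This is the curve plotted in Ref.~\cite{Bee23}, including its conjectural part.

For $|s|<1$, Eq.~\eqref{VarM} holds both in a harmonic trap and in a box. For $s<-1$ that equivalence is lost. A gas in a box then condenses on the two walls \cite{Bjo56}, so the support is no longer an interval, and the parity of $N$ matters.

\begin{theorem}\label{thm_box}
Let $-2<s<-1$, $\Lambda=[-1,1]$, and $V=0$. Suppose that $\theta/N^2\to\infty$, as is the case in the thermodynamic limit. Then $N\theta\,{\rm Var}\,M\to0$ along even $N$, and $N\theta\,{\rm Var}\,M\to\infty$ along odd $N$.
\end{theorem}

To prove this, we expand the energy around $m_0=\frac12(\delta_1+\delta_{-1})$. Up to a constant, $H$ equals
\begin{equation}
H_1=\frac N2\|\rho_N-m_0\|^2+\sum_i\zeta_0(x_i),\qquad\zeta_0(x)=\frac{2^\alpha-(1-x)^\alpha-(1+x)^\alpha}{2\alpha}\geq c\,(1-|x|).
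\end{equation}
The inequality holds because $\zeta_0$ is concave, vanishes at $\pm1$, and is positive at $0$.

Place $\lfloor N/2\rfloor$ particles at one wall and the others at the opposite wall. The resulting value $h_N$ of $H_1$ is zero for even $N$ and at most $C/N$ for odd $N$. Moving each particle by at most $1/\theta$ changes $H_1$ by at most $CN/\theta$, so $\int e^{-\theta H_1}d^Nx\geq\theta^{-N}e^{-CN-\theta h_N}$. On the other hand, $\int e^{-\theta H_1/2}d^Nx\leq(C/\theta)^N$. Therefore
\begin{equation}
\langle e^{\theta H_1/2}\rangle\leq e^{CN+\theta h_N},\qquad\langle H_1^2\rangle^{1/2}\leq C(N/\theta+h_N)\to0.\label{boxenergy}
\end{equation}

Let $X=NM$, which has zero mean by symmetry. The integer $n=\sum_i{\rm sign}(x_i)$ has the parity of $N$, and $|X-n|\leq CH_1$. For odd $N$ we have $|n|\geq1$, so $\liminf\langle X^2\rangle\geq1$. Hence $N\theta\,{\rm Var}\,M=(\theta/N)\langle X^2\rangle\to\infty$.

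For even $N$ we use that $X^2\leq CNH_1$, by Eq.~\eqref{dual}. Thus $n\neq0$ requires $H_1\geq c/N$. By Eq.~\eqref{boxenergy} and $\theta\gg N^2$, this has probability at most $e^{-c'\theta/N}$. It follows that
\begin{equation}
\langle X^2\rangle\leq C(N/\theta)^2+N^2e^{-c'\theta/N}\leq C'(N/\theta)^2,
\end{equation}
so $(\theta/N)\langle X^2\rangle\to0$, as claimed.

\section{Conclusion}

We have shown that, for a regular confinement to one interval, the density fluctuations of the Riesz gas are Gaussian with the universal covariance \eqref{Sigma} throughout the range $-2<s<1$. The result holds in the thermodynamic limit and in the high-density limit at every temperature, and more generally for the values of $\theta$ listed in Theorem \ref{thm_main}. Soft and hard edges give the same covariance for $s>-1$. For $s<-1$ a box behaves differently from a trap.

We have not treated supports with several components, or critical potentials. Two temperature ranges also remain open. One is $\theta\lesssim\ln N$, for $s\geq-1$ and a potential that is not uniformly convex outside the support. The other is $\theta\gtrsim N^{1-2s}$ for $s<-1$, where the thermal fluctuations of $F$ no longer dominate our bound $N^s$ on the effect of the discreteness of the particles.

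\appendix

\section{Energy estimates}
\label{app_energy}

We prove Lemma \ref{lem_lln}. Jensen's inequality with the trial density $\prod_i\rho(x_i)$ gives $\ln Z(\theta)\geq-N\theta{\cal E}(\rho)-C(N+\theta)$. Since $H\geq c\sum_ix_i^2$, we also have $Z(1)\leq e^{CN}$. Hence $\langle e^{(\theta-1)[H-N{\cal E}(\rho)]}\rangle\leq e^{C(N+\theta)}$. For large $\theta$ this implies
\begin{equation}
P\bigl(H/N>{\cal E}(\rho)+t\bigr)\leq e^{-N\theta t/2}\qquad\text{for all}\;\;t\geq C(1/N+1/\theta).\label{tail}
\end{equation}
In particular, the moments of $H/N$ are bounded.

Consider any sequence of configurations with $N\to\infty$ and $\limsup H/N\leq{\cal E}(\rho)$. Let $\pi_N=N^{-2}\sum_{i\neq j}\delta_{(x_i,x_j)}$, so that $H/N\geq\frac12\int W\,d\pi_N$. The second moments of $\rho_N$ are bounded. By lower semicontinuity every limit point $m$ satisfies ${\cal E}(m)\leq{\cal E}(\rho)$. Hence $\rho_N\to\rho$ weakly, ${\rm dist}(\rho_N,\rho)\to0$, and $\int W\,d\pi_N\to\iint W\,d\rho\,d\rho$.

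The functions $CW\pm\Psi$, set to zero on the diagonal, are nonnegative and lower semicontinuous. Applying lower semicontinuity to both, we find $\int\Psi\,d\pi_N\to\iint\Psi\,d\rho\,d\rho$. Together with Eq.~\eqref{tail} this proves convergence in probability in part (i), and the first bound of part (ii). Convergence in $L^1$ follows from $|\int\Psi\,d\pi_N|\leq CH/N$.

For the second bound of part (ii) we leave the particles unordered and condition on $x_2,\ldots,x_N$. The first particle moves in the potential $V_1(x)=V(x)+N^{-1}\sum_{j\geq2}u(x-x_j)$. By Jensen's inequality its conditional density is at most $C\exp(-\theta[V_1(x)-\int V_1\,d\rho])$.

Along a sequence of configurations as above, $\int V_1\,d\rho\to c_V$, because $u*\rho$ is continuous (App.~\ref{app_edges}) and of subquadratic growth. Moreover $V_1\geq cx^2-C$, and $\liminf V_1(y_N)\geq c_V+\zeta(y)$ whenever $y_N\to y$. By compactness there are therefore $t,c>0$ such that, for large $N$,
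\begin{equation}
V_1(x)-\int V_1\,d\rho\geq c\,(1+x^2)\qquad\text{for}\;x\in\Lambda\;\text{at distance}\geq\delta\;\text{from}\;I,
\end{equation}
whenever $x_2,\ldots,x_N$ can be completed to a configuration with $H/N\leq{\cal E}(\rho)+t$. The conditional probability of such $x$ is then at most $Ce^{-c\theta}$. Eq.~\eqref{tail} and a sum over the particles finish the proof.

Finally we show that Theorem \ref{thm_main} fails for fixed $\theta$ if $\Lambda\neq I$. In this paragraph constants may depend on $\theta$. Take a nonzero $f\in C_c^\infty$ supported in the interior of $\Lambda\setminus I$, so that $\Sigma(f,f)=0$, and use Eq.~\eqref{ibp} with $\xi=f'$. From $\langle e^{\theta H/2}\rangle=Z(\theta/2)/Z(\theta)\leq e^{CN}$ we get $\langle S^2\rangle\leq C\langle H\rangle\leq CN$. With $A=1+N^{-1}\sum_{j\geq2}x_j^2$ we have $V_1\geq cx^2-CA$, $\int V_1f'^2\,dx\leq CA$, and $\langle A\rangle\leq C$. Jensen's inequality gives $\langle SF\rangle=N\langle f'(x_1)^2\rangle\geq cN\langle e^{-CA}\rangle\geq cN$. Hence ${\rm Var}\,F\geq\langle SF\rangle^2/\langle S^2\rangle\geq cN$.

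\section{End points and the second variation}
\label{app_edges}

Let $0<p\leq1$ and $0<p-t<1$. Let $k(x)=|x|^{-t}$, or $k(x)=\ln|x|$ if $t=0$. Then
\begin{equation}
\sup_x\int|k(x+\eta-y)-k(x-y)|\,|y|^{p-1}\,dy\leq C\eta^{p-t}.\label{holder}
\end{equation}
By scaling it suffices to take $\eta=1$. The rearrangement inequality then bounds the integral by one in which both factors are symmetric and decreasing. That integral converges at the origin because $t<p$, and at infinity because $p-t<1$.

For $s>-1$ we use Eq.~\eqref{holder} with $p=(s+1)/2$ and $t=s$. The functions $\rho$ and $(\xi\rho)'$ are ${\cal O}(d^{p-1})$, and so is $\rho'$ near a free end point. Hence $\zeta$ and $U$ are locally H\"older continuous with exponent $(1-s)/2$, and so is $\zeta'$ near a free end point. For $s<-1$ we take $p=(s+3)/2$ and $t=s+2$, and find that $\zeta''$ and $U'$ are locally H\"older continuous with exponent $\gamma$. For $s=-1$ the functions $\zeta'$ and $U$ are locally Lipschitz.

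Since $\zeta$ and $U-f$ vanish on $I$, we conclude in all cases that near an end point $e$
\begin{equation}
|\zeta|\leq Cd^{\,1-s+\kappa_e},\qquad|U-f|\leq Cd^{(1-s)/2}.\label{edge}
\end{equation}

Let $\chi$ be a smooth even probability density supported in $[-1,1]$, with $\hat\chi\geq0$. A subscript $\eta$ denotes convolution with $\eta^{-1}\chi(x/\eta)$. By scaling, $|u_\eta^{(j)}(x)|\leq C|x|^{-s-j}$ for $j=1,2$. The bilinear form
\begin{equation}
B_\eta(v,\bar v)=-\iint u_\eta''(x-y)\,v(x)\bar v(y)\,d\rho(x)\,d\rho(y)
\end{equation}
is positive semidefinite, because $-u_\eta''$ has the Fourier transform $c_s|k|^{s+1}\hat\chi(\eta k)$. Eqs.~\eqref{Udef} and \eqref{edge} give, for $v\in L^1(\rho)$ and $\eta\to0$,
\begin{equation}
B_\eta(v,\xi)=\int vU_\eta'\,d\rho=\int vf'\,d\rho+o(1)+{\cal O}\Bigl(\eta^{-(s+1)/2}\int_{d<\eta}|v|\,d\rho\Bigr).\label{Bxi}
\end{equation}
For $v=\xi$ the last term is ${\cal O}(\eta)$, so $B_\eta(\xi,\xi)\to\Sigma$.

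Now define
\begin{equation}
{\cal A}(v,z)=\int(V''v^2+V'z)\,d\rho+\frac12\iint_{x\neq y}\bigl\{u''(x-y)[v(x)-v(y)]^2+u'(x-y)[z(x)-z(y)]\bigr\}\,d\rho\,d\rho.
\end{equation}
Suppose that $v^2,z\in L^1(\rho)$, and that $|x-y|^{-s-2}[v(x)-v(y)]^2$ and $|x-y|^{-s-1}|z(x)-z(y)|$ are integrable with respect to $d\rho\,d\rho$. By dominated convergence we may replace $u$ by $u_\eta$ and let $\eta\to0$. We expand the square and use $V+u_\eta*\rho=c_V+\zeta_\eta+V-V_\eta$, to obtain
\begin{equation}
{\cal A}(v,z)=\lim_{\eta\to0}\Bigl[B_\eta(v,v)+\int_{d<\eta}(\zeta_\eta''v^2+\zeta_\eta'z)\,d\rho\Bigr].\label{Alimit}
\end{equation}

Lemma \ref{lem_lln} shows that $D^2H/N\to{\cal A}(\xi,\xi\xi')$ in $L^1(P)$. The layer $d<\eta$ at an end point $e$ has $\rho$-mass ${\cal O}(\eta^{\kappa_e+1})$, and there $|\zeta_\eta^{(j)}|\leq C\eta^{1-s+\kappa_e-j}$ by Eq.~\eqref{edge}. At a fixed end point also $|\xi|\leq C\eta$. For both types of end point the integral in Eq.~\eqref{Alimit} is therefore ${\cal O}(\eta)$. Thus ${\cal A}(\xi,\xi\xi')=\Sigma$, which proves Lemma \ref{lem_second}.

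\section{Lower bound on the Hessian}
\label{app_hessian}

We prove Lemma \ref{lem_hessian} in three steps.

\textit{Step 1: the continuum form.} We show that if $\int(1+|b|)v^2\,d\rho<\infty$, then
\begin{equation}
Q_\rho(v)\geq2\int f'v\,d\rho-\Sigma(f,f)\qquad\text{for every smooth}\;f.\label{continuum}
\end{equation}
Applied to small multiples of polynomials, this also shows that $Q_\rho(v)>0$ unless $v=0$.

For $s=-1$ we have $b=0$, $q=0$, and $V''=2\rho$ on $I$. Then $Q_\rho(v)=2\int(v\rho)^2dx$ and $\Sigma=\frac12\int_If'^2dx$, and Eq.~\eqref{continuum} follows by completing the square.

Let $s>-1$ and $Q_\rho(v)<\infty$. Each nonnegative term in the last line of Eq.~\eqref{picone} contributes a finite amount to $Q_\rho(v)$. By taking linear combinations, the conditions for Eq.~\eqref{Alimit} hold with $z=bv^2$, and $Q_\rho(v)={\cal A}(v,bv^2)$.

Near a fixed end point $e$, Eq.~\eqref{picone} gives $q(x,y)\geq c\,v(x)^2$ whenever $2\leq\phi_e(y)/\phi_e(x)\leq3$. Integration over these $y$ yields the Hardy-type bound
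\begin{equation}
\int_{\text{near}\;e}d^{-(s+3)/2}\,v^2\,d\rho<\infty.\label{hardy}
\end{equation}
In the layer $d<\eta$ we have $|\zeta_\eta''|+|b\zeta_\eta'|\leq Cd^{-(s+3)/2}$. A fixed end point therefore contributes $o(1)$ to the integral in Eq.~\eqref{Alimit}.

Near a free end point $\zeta$ is convex. Indeed, it is $C^1$, it vanishes on $I$, and $\zeta''=V''+u''*\rho\to+\infty$ as the end point is approached from outside. So in the layer $\zeta_\eta''\geq0$, while $\zeta_\eta'\to0$ uniformly. We conclude that
\begin{equation}
Q_\rho(v)\geq\limsup_{\eta\to0}B_\eta(v,v)\geq\limsup_{\eta\to0}\,[2B_\eta(v,\xi)-B_\eta(\xi,\xi)].
\end{equation}
The Cauchy--Schwarz inequality, with Eq.~\eqref{hardy} at a fixed end point, gives $\int_{d<\eta}|v|\,d\rho\leq C\eta^{(s+3)/4}$. The last term in Eq.~\eqref{Bxi} is then ${\cal O}(\eta^{(1-s)/4})$, and Eq.~\eqref{continuum} follows.

\textit{Step 2: truncation.} Replace $|x-y|^{-s-2}$ in Eq.~\eqref{Qdef} by $k_T(x-y)=\min(T,|x-y|^{-s-2})$. Since $q\geq0$, this gives a form $Q_m^T\leq Q_m$, namely
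\begin{align}
Q_m^T(v)&=\int\Omega_{T,m}\,v^2\,dm-(s+1)\iint k_T(x-y)\,v(x)v(y)\,dm\,dm,\label{QT}\\
\Omega_{T,m}(x)&=V''(x)+b(x)V'(x)+\int k_T(x-y)\,[s+1+b(x)(y-x)]\,dm(y).
\end{align}
We claim that for some $c_1>0$ and all large $T$,
\begin{equation}
\Omega_{T,\rho}\geq2c_1(1+|b|)\qquad\text{on}\;\Lambda'.\label{Omega}
\end{equation}
The square bracket equals $s+1-an_{\rm f}+a\sum_e\phi_e(y)/\phi_e(x)\geq(s+1)/2$. Hence the ratio $\Omega_{T,\rho}/(1+|b|)$ is nondecreasing in $T$. It extends continuously to a fixed end point $e$, with the value $-eV'(e)+\int k_T(e-y)|e-y|\,d\rho(y)$.

For $s>-1$ the ratio tends to infinity with $T$ at every point of $I$. In the interior this is the divergence of $\int_0t^{-s-2}dt$, and at either type of end point that of $\int_0t^{-(s+3)/2}dt$. By compactness the ratio exceeds $1$ on all of $I$ for some $T$. For $s=-1$ it equals $2\rho\geq c$ on $I$. In both cases it stays positive near $I$ by continuity, which proves Eq.~\eqref{Omega} for small $\delta_0$.

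If $V''\geq c$ on $\Lambda\setminus I$, then Eq.~\eqref{Omega} holds on all of that set, because $b$ is bounded there and $bV'\geq0$. To check the sign, suppose that $-1$ is fixed and $1$ is free; the mirror case is the same, and with two free end points $b=0$. Then $b>0$, and $\zeta'(1)=0$ implies $V'(1)>0$. By convexity $V'>0$ for $x>1$.

\textit{Step 3: compactness.} Let $m_n$ be empirical measures of configurations in ${\cal N}_{\delta_n}$, with $\delta_n\to0$, so that $m_n\to\rho$ weakly. Suppose that $\int v_n^2\,dm_n$ and $Q_{m_n}(v_n)$ are bounded from above. By the Cauchy--Schwarz inequality the signed measures $v_nm_n$ are bounded and tight. Along a subsequence they converge weakly to $v\rho$, with $v\in L^2(\rho)$. The double integral in Eq.~\eqref{QT} then converges. For every continuous $\omega\geq0$ on $\Lambda'$,
\begin{equation}
\liminf\int\omega v_n^2\,dm_n\geq\int\omega v^2\,d\rho,\label{lsc}
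\end{equation}
as follows from $v_n^2\geq2\psi v_n-\psi^2$ by optimizing over continuous $\psi$ with compact support in $(-1,1)$.

The functions $k_T(x)$ and $xk_T(x)$ are bounded and Lipschitz. Hence $|\Omega_{T,m_n}-\Omega_{T,\rho}|\leq o(1)(1+|b|)$, uniformly on $\Lambda'$. With $\omega=\Omega_{T,\rho}-c_1\geq c_1(1+|b|)$ this gives $\Omega_{T,m_n}-c_1\geq[1-o(1)]\,\omega$. Eq.~\eqref{lsc} now shows that $\int(1+|b|)v^2\,d\rho<\infty$ and, after letting $T\to\infty$ by monotone convergence, that
\begin{equation}
\liminf\Bigl[Q_{m_n}(v_n)-c_1\int v_n^2\,dm_n\Bigr]\geq Q_\rho(v)-c_1\int v^2\,d\rho.\label{liminf}
\end{equation}

Suppose the first inequality in Eq.~\eqref{hessian} fails for all $c$ and $\delta$. Then there is such a sequence with $\int v_n^2\,dm_n=1$ and $\limsup Q_{m_n}(v_n)\leq0$. Eq.~\eqref{liminf} gives $Q_\rho(v)+c_1(1-\int v^2\,d\rho)\leq0$. Both terms are nonnegative, so $Q_\rho(v)=0$ and $v\neq0$. This contradicts Step 1.

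Suppose the second inequality fails for some $f$, some $t>0$, and all $\delta$. The violating sequence satisfies $c\int v_n^2\,dm_n\leq Q_{m_n}(v_n)\leq2\int f'v_n\,dm_n$, so all three quantities are bounded. Eqs.~\eqref{lsc} and \eqref{liminf} give $\liminf Q_{m_n}(v_n)\geq Q_\rho(v)$. Hence $2\int f'v\,d\rho-Q_\rho(v)\geq\Sigma(f,f)+t$, which contradicts Eq.~\eqref{continuum}.

\section{Estimates for strongly long-range repulsion}

Part (i) of Lemma \ref{lem_strong} is a commutator estimate of the kind proved, in any dimension, in Proposition 4.13 of Ref.~\cite{Ros26}. For our smooth $\xi$ there is a short direct proof. By truncation and smoothing we may assume that $\nu,\nu'$ have densities in $C_c^\infty$. With $\sigma(k)={\rm sign}(k)|k|^{-\alpha}$, Fourier transformation gives
\begin{equation}
|K(\nu,\nu')|\leq C\iint|\hat\xi(k-l)|\,|\sigma(k)-\sigma(l)|\,|\hat\nu(k)|\,|\hat\nu'(l)|\,dk\,dl.
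\end{equation}
In view of Eq.~\eqref{norm}, we must show that the kernel $|\hat\xi(k-l)|\,|\sigma(k)-\sigma(l)|\,|kl|^{1+\gamma}$ defines a bounded operator on $L^2(\mathbb R)$. By symmetry we may restrict it to $|k|\leq|l|$.

In the region $|k-l|\leq|l|/2$, the mean value theorem bounds the kernel by $C|k-l|\,|\hat\xi(k-l)|$. This is an integrable convolution kernel. In the remaining region $|k|\leq|l|\leq2|k-l|$, and the kernel is at most $C|k|^{-\gamma}|k-l|^{1+\gamma}|\hat\xi(k-l)|$. This is square integrable over the region, because $2\gamma<1$. Part (i) follows.

For part (ii), take $x=1+d$; the other end point is treated in the same way. By App.~\ref{app_edges}, $\zeta$ is $C^2$ with $\zeta(1)=\zeta'(1)=\zeta''(1)=0$. Thus for small $d$
\begin{equation}
\zeta''(x)=V''(x)-V''(1)+(\alpha-1)\int\bigl[(1-y)^{\alpha-2}-(x-y)^{\alpha-2}\bigr]\,d\rho(y)\geq cd^\gamma-Cd.
\end{equation}
Here we restricted the positive integrand to $1-y<d$ and used $\rho(y)\geq c(1-y)^{-\gamma}$. Two integrations give $\zeta\geq cd^{2+\gamma}$ near the end point. Further away the lower bound follows from the positivity and the quadratic growth of $\zeta$.

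Finally, up to a constant,
\begin{equation}
r(x)=\xi(x)V'(x)-f(x)-\int\frac{\xi(x)-\xi(y)}{x-y}\,|x-y|^\alpha\,d\rho(y).
\end{equation}
The second derivative of the integral has the form $\int A(x,y)|x-y|^{\alpha-2}\,d\rho(y)$, with $A$ smooth. By Eq.~\eqref{holder} it is locally H\"older continuous with exponent $\gamma$. Since $r=0$ on $I$, we obtain $|r^{(j)}|\leq Cd^{2+\gamma-j}$ near the end points. Together with $|r|\leq C(1+x^2)$ this gives $|r|\leq C\zeta$ on $\Lambda$.

\end{document}
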